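# Sharp thresholds at large speed for optimal ship forms based on Michell's formula

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the hull design problem of Dambrine and Pierre, in which Michell's wave resistance plus a Dirichlet energy is minimized under constraints on the displacement and on the area of the support. Its parameters are the Froude number $Fr$ and the viscous drag coefficient $C_F$. In a large enough bounding box, the optimal domain is known to tend to a half disc as $Fr\to\infty$ if $C_FFr^2\to\infty$. We show that the necessary and sufficient condition is $C_FFr^4/\log Fr\to\infty$. When this ratio has a finite positive limit, the optimal domain tends to an explicit circular cap. Without a bounding box, we prove that the numerically observed "sinking" occurs, and we locate it as $Fr\to\infty$: minimizers cease to exist when $C_F$ falls below $(\kappa+o(1))Fr^{-4}\sqrt{\log Fr}$, where $\kappa^2=4(165\pi-512)/(45\pi^3)$. Below this threshold and within any fixed factor of it, a surface-piercing local minimizer survives for large $Fr$.

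## 1. Introduction

This paper concerns thin ships of least total resistance at large speed. The wave resistance is given by Michell's formula [14], and the viscous resistance by the Dirichlet energy of the hull function. For a fixed support, the problem goes back to Krein and Sizov (see [5, 8]). Dambrine and Pierre [3, 4] let the support vary under an area constraint. Two parameters then remain, the area Froude number $Fr$ and the drag coefficient $C_F$.

In [4, Theorem 4.5], they proved that optimal hulls in a bounding box converge to minimizers of the Dirichlet energy if $Fr\to\infty$ and $C_FFr^2\to\infty$. In a large box, the limit domain is a half disc. Their simulations, made without a box, show more. As $Fr$ decreases from large values, the domain first moves downwards. It then becomes what seems to be a local but not global minimizer, and finally it leaves the free surface. They suggested that the problem has no solution in this last regime, and proved nonexistence for hulls constrained to vanish on the waterline [4, Theorem 3.5]. We know of no later result on these regimes.

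Our aim is to find how far the large speed theorem of [4] can be improved, and what happens beyond its range. We let $Fr\to\infty$ and allow $C_F$ to depend on $Fr$ in any way. For almost minimizers without a box, or minimizers in a box containing $(-1,1)^2$, the shape is governed by

$$\beta=\frac{16\log Fr}{\pi\,C_F\,Fr^4}.$$

The half disc is the limit *if and only if* $\beta\to0$. If $\beta$ has a finite positive limit, the limit domain is an explicit circular cap whose centre lies under water (Theorem 5.2).

Sinking occurs on a second, smaller scale of $C_F$, namely

$$C_F^\star(Fr)=\kappa\,\frac{\sqrt{\log Fr}}{Fr^4},\qquad \kappa=\Big(\frac{4(165\pi-512)}{45\pi^3}\Big)^{1/2}=0.1350\ldots\tag{1.1}$$

Fix $\delta\in(0,1)$ and let $Fr$ be large. The problem without a box has a solution if $C_F\ge(1+\delta)C_F^\star$, and has none if $C_F\le(1-\delta)C_F^\star$ (Theorem 6.3). For $\delta C_F^\star\le C_F\le(1-\delta)C_F^\star$, it still has a surface-piercing local minimizer (Theorem 6.4).

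After fixing the notation in Section 2, we solve the limit problem in Section 3 by means of a sharp Saint-Venant inequality with a waterline term. Jia, Lu, Xia and Zhang [7] showed that caps are the only regular solutions of the associated overdetermined problem, whereas we need their global minimality. We use the classical level set method [16] and the isoperimetric inequality of capillarity. That inequality also underlies the symmetrization of Lu, Xia and Zhang [10], in which all level sets have the same contact angle. Here the angle must vary with the level. Translated radial extremals arise in a similar way for Sobolev inequalities with a trace term [12, 13].

Section 4 deals with the wave resistance. Expansions of Michell's integral for a fixed hull are a classical subject (see the survey [17]). We need a lower bound which is uniform over hulls of any length, since remote parts of a hull might cancel the waves of its main part. The two thresholds are obtained in Sections 5 and 6.

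## 2. Formulation of the problem

2.1. **Functional setting.** We use the nondimensional setting of [4]. For $u\in H^1(\mathbb R^2)$, let $\Omega_u=\{u\neq0\}$. We set

$$\mathcal X=\{u\in H^1(\mathbb R^2):\ u(x,-z)=u(x,z),\ u\ge0,\ |\Omega_u|\le1\},\qquad C^+=\Big\{u\in\mathcal X:\int_{\mathbb R^2}u=1\Big\}.$$

The physical hull is the restriction of $u$ to $\mathbb H=\{z>0\}$, so that $z$ is the depth. With $\alpha=1/Fr^2$, the total resistance is $J=J_0+J_{wave}$, where

$$J_0(u)=\int_{\mathbb R^2}|\nabla u|^2,\qquad J_{wave}(u)=\frac{4\alpha^4}{\pi C_F}\int_1^\infty|T_u(\lambda)|^2\frac{\lambda^4\,d\lambda}{\sqrt{\lambda^2-1}},$$

$$T_u(\lambda)=\int_{\mathbb R^2}u\,e^{-i\lambda\alpha x-\lambda^2\alpha|z|}\,dxdz.$$

Problem $(\mathcal P^+)$ is to minimize $J$ on $C^+$. If $D$ is a bounded open set, symmetric in $z$ and with $|D|>1$, problem $(\mathcal P_D^+)$ is to minimize $J$ on $C^+\cap H^1_0(D)$. The latter always has a solution [3]. Since $J$ is invariant under horizontal translations, we write

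$$\operatorname{dist}(u,v)=\inf_{x_0\in\mathbb R}\|u(\cdot+x_0,\cdot)-v\|_{H^1}.$$

By Poincaré's inequality, $J_0(u-v)^{1/2}$ controls the $H^1$ and $L^1$ norms of $u-v$ for $u,v\in\mathcal X$. The waterline is measured by

$$M(u)=\int_{\mathbb R}u(x,0)\,dx,\qquad m_\ell(u)=\int_{-\ell}^{\ell}u(x,0)\,dx.$$

For $u\in\mathcal X$, we have

$$M(u)\le\|u_z\|_{L^1(\mathbb H)}\le\tfrac12\big(|\Omega_u|J_0(u)\big)^{1/2}.\tag{2.1}$$

We say that $u$ *pierces the surface* if $M(u)>0$.

2.2. **Known facts.** The Saint-Venant inequality [4, Theorem 3.1] states that

$$8\pi\Big(\int u\Big)^2\le|\Omega_u|^2J_0(u)\tag{2.2}$$

for $u\in H^1(\mathbb R^2)$ with $0<|\Omega_u|<\infty$. Equality holds only for translates of functions $c\,(R^2-x^2-z^2)_+$.

Let $R_1=(2\pi)^{-1/2}$. For $h\ge0$, the *submerged disc*

$$S_h(x,z)=4\pi\big(R_1^2-x^2-(|z|-R_1-h)^2\big)_+$$

belongs to $C^+$. By [4, Theorems 3.3 and 3.5],

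$$J_0(S_h)=16\pi,\qquad J_{wave}(S_h)>0,\qquad \lim_{h\to\infty}J_{wave}(S_h)=0.\tag{2.3}$$

In particular, $\inf_{C^+}J\le16\pi$.

2.3. **The parameters.** We assume $\alpha\le1/2$ and set

$$\varepsilon=\frac{8\alpha^2}{\pi C_F},\qquad L=\log\frac1\alpha,\qquad\beta=\varepsilon L,\qquad K=\varepsilon^2L=\varepsilon\beta.$$

For a sequence of parameters $(\alpha_n,C_{F,n})$, we write $\varepsilon_n,L_n,\beta_n,K_n$ and $J_n$. The letter $C$ denotes constants independent of $\alpha$ and $C_F$.

## 3. The limit problem

3.1. **Circular caps.** For $t\in[0,1]$, let

$$A_t=\frac\pi2+\arcsin t+t\sqrt{1-t^2},\qquad V_t=\frac{A_t}2+\frac t3(1-t^2)^{3/2}.$$

These are the area of the support and the integral of $(1-x^2-(z-t)^2)_+$ in $\mathbb H$, as one checks by differentiating in $t$. We define

$$R_t=(2A_t)^{-1/2},\qquad c_t=\frac{2A_t^2}{V_t},\qquad p_t=8c_t\,tR_t,$$

$$U_t(x,z)=c_t\big(R_t^2-x^2-(|z|-tR_t)^2\big)_+.$$

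The function $U_t$ belongs to $C^+$, is supported in $(-1,1)^2$, and depends continuously on $t$ in $H^1$. The hull $U_0$ is the half disc hull of [4], and $U_1=S_0$. Note that $p_1=16\sqrt{2\pi}$, so $p_1^2/4=128\pi$.

We have $-\Delta U_t=4c_t$ in the cap and $\partial_zU_t=2c_ttR_t$ on its flat side. A direct computation and Green's formula give

$$M(U_t)=\tfrac43c_tR_t^3(1-t^2)^{3/2},\qquad J_0(U_t)+\tfrac12p_tM(U_t)=4c_t.\tag{3.1}$$

3.2. **A Saint-Venant inequality with a waterline term.** For a set $G\subset\mathbb H$ of finite perimeter and finite positive area, let $P(G)$ be its perimeter inside $\mathbb H$, and let $P_0(G)$ be the length of its trace on $\partial\mathbb H$. The isoperimetric inequality of capillarity ([11, Theorem 19.21], [15, Theorem 3.3]) states that, for $0\le\sigma<1$,

$$P(G)+\sigma P_0(G)\ge2\sqrt{A_\sigma|G|}.\tag{3.2}$$

Equality holds if and only if $G$ is the intersection of $\mathbb H$ with a disc of some radius $r$ centred at depth $\sigma r$.

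**Theorem 3.1.** *For $t\in[0,1]$ and $u\in C^+$,*

$$J_0(u)+p_tM(u)\ge J_0(U_t)+p_tM(U_t).\tag{3.3}$$

*Up to horizontal translation, equality holds only for $u=U_t$ if $t<1$, and only for $u=S_h$, $h\ge0$, if $t=1$. Moreover, every $u\in\mathcal X$ satisfies*

$$J_0(u)+p_1M(u)\ge32\pi\int u-16\pi|\Omega_u|^2.\tag{3.4}$$

*Proof.* Let $R=R_t$ and $d=tR$. Let $B(r)$ be the intersection of $\mathbb H$ with the disc of radius $r$ centred at $(0,d)$, and define $r(\mu)$ by $|B(r(\mu))|=\mu$. If $|G|=|B(r)|$, then

$$rP(G)+dP_0(G)\ge2|G|.\tag{3.5}$$

For $r>d$, this is (3.2) with $\sigma=d/r$, and equality forces $G$ to be a horizontal translate of $B(r)$. For $r\le d$, it follows from the usual isoperimetric inequality, and equality forces $G$ to be a disc of radius $r$.

Let $u\in\mathcal X$ and $w=u|_{\mathbb H}/c_t$. Put $G_\tau=\{w>\tau\}$, $\mu(\tau)=|G_\tau|$ and $\rho(\tau)=r(\mu(\tau))$. By the coarea formula and (3.5),

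$$\int_{\mathbb H}\rho(w)|\nabla w|+d\,M(w)=\int_0^\infty\big(\rho(\tau)P(G_\tau)+dP_0(G_\tau)\big)d\tau\ge2\int_{\mathbb H}w.$$

The decreasing rearrangement $w^*$ satisfies $\mu(w^*(y))\le y$, so

$$\int_{G_0}\rho(w)^2\le\int_0^{\mu(0)}r(y)^2dy.$$

We expand $\int_{G_0}(|\nabla w|-2\rho(w))^2\ge0$, insert these two estimates, and multiply by $2c_t^2$. This gives

$$J_0(u)+p_tM(u)\ge8c_t\int_{\mathbb R^2}u-8c_t^2\int_0^{|\Omega_u|/2}r(y)^2dy.\tag{3.6}$$

Every step is an equality for $u=U_t$, which proves (3.3). For $t=1$ we have $c_1=4\pi$ and $r(y)^2=y/\pi$ on $[0,1/2]$, so (3.6) is (3.4).

Assume now that equality holds in (3.3). Then $\mu(0)=1/2$ and $|\nabla w|=2\rho(w)$ a.e. in $G_0$. In particular $w$ is Lipschitz. Moreover, for a.e. $\tau<\sup w$, the set $G_\tau$ is the intersection of $\mathbb H$ with a disc of radius $\rho(\tau)$, and $P(G_\tau)=P(B(\rho(\tau)))$.

By the coarea formula, $\mu$ is locally Lipschitz on $[0,\sup w)$, with $\mu'=-P(B(\rho))/(2\rho)$. Since $\frac{d}{dr}|B(r)|=P(B(r))$, we get $\rho'=-1/(2\rho)$, that is, $\rho(\tau)^2=R^2-\tau$. The condition $\int u=\int U_t$ then forces $\sup w=R^2$.

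It follows that $g=(R^2-w)^{1/2}$ is $1$-Lipschitz and vanishes at some point $\xi\in\overline{\mathbb H}$. For a.e. $r<R$, the set $\{g<r\}$ is the intersection of $\mathbb H$ with a disc of radius $r$. Its closure contains the horizontal segment of length $2r$ centred at $\xi$, so this disc is centred at $\xi$. Hence $w=(R^2-|\cdot-\xi|^2)_+$. Finally, $\mu(0)=1/2$ shows that the depth of $\xi$ is $d$ if $t<1$, and at least $R_1$ if $t=1$. □

For $\beta\in[0,\infty)$, let $t(\beta)\in[0,1)$ be the unique solution of

$$\frac{6\,tA_t}{(1-t^2)^{3/2}}=\beta,\tag{3.7}$$

and let $t(\infty)=1$. By (3.1), equation (3.7) means that $p_t=2\beta M(U_t)$. We set

$$E(\beta)=4c_{t(\beta)}=8A_{t(\beta)}^2/V_{t(\beta)}.$$

This function is continuous on $[0,\infty]$, with $E(0)=8\pi$ and $E(\infty)=16\pi$. We use the convention $\infty\cdot0=0$.

**Corollary 3.2.** *For $\beta\in[0,\infty]$, the minimum of $J_0+\beta M^2$ on $C^+$ is $E(\beta)$. Up to horizontal translation, the only minimizer is $U_{t(\beta)}$ if $\beta<\infty$, and the minimizers are the $S_h$ if $\beta=\infty$. For $0<\beta<\infty$,*

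$$E(\beta)\le16\pi-\frac{p_{t(\beta)}^2}{4\beta}<16\pi.\tag{3.8}$$

*Proof.* Let $\beta<\infty$ and $t=t(\beta)$. By (3.1) and (3.3),

$$J_0(u)+\beta M(u)^2\ge E(\beta)+\beta\big(M(u)-M(U_t)\big)^2,$$

with equality exactly for the translates of $U_t$. The choice $u=S_0$ gives (3.8). For $\beta=\infty$, we apply Theorem 3.1 with $t=1$. □

3.3. **Hulls close to a submerged disc.** For $t=1$, inequality (3.3) reads $J_0\ge16\pi-p_1M$. Near a submerged disc, only the nearby part of the waterline matters. The proof is a truncation argument of the kind used in free boundary and spectral problems [1, 2].

**Lemma 3.3.** *Let $u_n\in C^+$ satisfy $\|u_n-S_{h_n}\|_{H^1}\to0$, where $h_n\to h\in[0,\infty]$. For $n$ large:*

(i) $J_0(u_n)\ge16\pi-p_1m_1(u_n)$;

(ii) *if $h>0$, then $J_0(u_n)\ge16\pi$, with equality only if $u_n$ is a horizontal translate of a submerged disc.*

*Proof.* For (i), let $\phi=|x|$ and $[r_0,r_1]=[1/2,1]$. For (ii), fix $h_0\in(0,h)$, and let $\phi=-|z|$ and $[r_0,r_1]=[-h_0,-h_0/2]$. Write $u=u_n$, $Z_r=\{\phi>r\}$ and

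$$e(r)=\int_{Z_r}|\nabla u|^2+|\Omega_u\cap Z_r|.$$

For large $n$, the function $S_{h_n}$ vanishes on $Z_{r_0}$. Also $|\Omega_{u_n}\cap\Omega_{S_{h_n}}|\to1$. Hence $e(r_0)\to0$ as $n\to\infty$.

The embedding $W^{1,1}(Z_r)\subset L^2(Z_r)$ is uniform for $r\in[r_0,r_1]$. With the Cauchy–Schwarz inequality, it gives

$$\|u\|_{L^2(Z_r)}\le Ce(r)^{1/2}\big(\|u\|_{L^2(Z_r)}+e(r)^{1/2}\big).$$

For large $n$, we deduce

$$\|u\|_{L^2(Z_r)}\le Ce(r),\qquad\int_{Z_r}u\le Ce(r)^{3/2}.\tag{3.9}$$

Define $\rho_0=r_0$ and $\rho_{j+1}=\rho_j+e(\rho_j)^{1/4}$. Suppose first that $e(\rho_{j+1})\le\frac9{10}e(\rho_j)$ for all $j$. Then $\rho_j\le r_0+Ce(r_0)^{1/4}<r_1$ for all $j$, so $e(r_1)=0$. Thus $M(u)=m_1(u)$ in case (i), and $M(u)=0$ in case (ii). Theorem 3.1 gives the claim.

Otherwise, let $j$ be the first index with $e(\rho_{j+1})>\frac9{10}e(\rho_j)$, and put $e=e(\rho_j)>0$. As before, $\rho_{j+1}<r_1$. Let $v=\eta u$, where $\eta=1$ on $\{\phi\le\rho_j\}$, $\eta=0$ on $Z_{\rho_{j+1}}$, and $\eta$ is affine in $\phi$ in between. In the intermediate layer, $u$ has Dirichlet energy less than $e/10$ and $|\nabla\eta|=e^{-1/4}$. By (3.9),

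$$J_0(v)\le J_0(u)-\int_{Z_{\rho_{j+1}}}|\nabla u|^2+\frac e{10}+Ce^{3/2},$$

$$\int v\ge1-Ce^{3/2},\qquad|\Omega_v|^2\le1-|\Omega_u\cap Z_{\rho_{j+1}}|.$$

Applying (3.4) to $v$, we find

$$J_0(u)+p_1M(v)\ge16\pi+\tfrac8{10}e-Ce^{3/2}>16\pi.$$

It remains to note that $M(v)\le m_1(u)$ in case (i), and $M(v)=0$ in case (ii). □

## 4. Behaviour of the wave resistance functional

4.1. **Uniform estimates.** For $u\in\mathcal X$, let $f=u(\cdot,0)$ and $\hat f(k)=\int fe^{-ikx}dx$. We define $F_u(k,s)=s\int_{\mathbb H}u\,e^{-ikx-sz}$. Integration by parts gives

$$F_u(k,s)=\hat f(k)+\int_{\mathbb H}u_z\,e^{-ikx-sz}=-\int_{\mathbb H}u_z\,(1-e^{-sz})\,e^{-ikx}.\tag{4.1}$$

The substitution $s=\lambda^2\alpha$ yields

$$J_{wave}(u)=\varepsilon\,Q_\alpha(u),\qquad Q_\alpha(u)=\int_\alpha^\infty|F_u(\sqrt{\alpha s},s)|^2\,d\nu_\alpha(s),\qquad d\nu_\alpha=\frac{ds}{\sqrt{s(s-\alpha)}}.$$

For $N\ge1$, let $Q_\alpha^N(u)$ be the part of this integral over $(\alpha,N)$. We also set

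$$W^N(u)=\int_0^N|F_u(0,s)|^2\frac{ds}s,\qquad W(u)=\lim_{N\to\infty}W^N(u).$$

Since $|F_u|\le s\|u\|_{L^1}$, the quantity $Q^1_\alpha$ is bounded on $C^+$ uniformly in $\alpha$. Dominated convergence, in the variable $s-\alpha$, shows that

$$Q^N_{\alpha_n}(u_n)\to W^N(u)\quad\text{if }\alpha_n\to0\text{ and }u_n\to u\text{ in }L^1.\tag{4.2}$$

The next lemma makes no assumption on the length of the hull. It relies on the sign condition $u\ge0$.

**Lemma 4.1.** *Let $u\in\mathcal X$ and $N,\ell\ge1$ with $\alpha N\ell^2<1$. Then, for an absolute constant $C$,*

$$Q_\alpha(u)\ge Q_\alpha^N(u)+\big(L-\log(N\ell^2)\big)\,m_\ell(u)^2-C\,m_\ell(u)\sqrt{\ell J_0(u)}.$$

*Proof.* Let $I=(N,1/(\alpha\ell^2))$, $m=m_\ell(u)$ and $F(s)=F_u(\sqrt{\alpha s},s)$. In the last expression of (4.1), we replace $e^{-ikx}$ by the indicator function of $\{\alpha sx^2<1\}$. This defines

$$\tilde F(s)=s\int_{\mathbb H\cap\{\alpha sx^2<1\}}u\,e^{-sz}.$$

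The integrals $\int_a^b(\cos y-\mathbf 1_{\{y<1\}})\,dy/y$ are bounded uniformly in $0<a<b$. Moreover, $s\mapsto1-e^{-sz}$ is increasing with values in $[0,1]$. By the second mean value theorem and the substitution $y=\sqrt{\alpha s}\,|x|$,

$$\Big|\int_I(1-e^{-sz})\big(\cos(\sqrt{\alpha s}\,x)-\mathbf 1_{\{\alpha sx^2<1\}}\big)\frac{ds}s\Big|\le C\quad\text{for all }(x,z)\in\mathbb H.$$

Fubini's theorem and (2.1) then give

$$\Big|\int_I(\operatorname{Re}F-\tilde F)\,\frac{ds}s\Big|\le C\sqrt{J_0(u)}.$$

For $s\in I$, the set $\{\alpha sx^2<1\}$ contains $\{|x|<\ell\}$. Since $u\ge0$,

$$\tilde F(s)\ge m+\int_{\mathbb H\cap\{|x|<\ell\}}u_ze^{-sz}\ge m-\sqrt{\ell J_0(u)/s}.$$

Therefore

$$\int_I\operatorname{Re}F\,\frac{ds}s\ge m\big(L-\log(N\ell^2)\big)-C\sqrt{\ell J_0(u)}.$$

We conclude by using $|F|^2\ge2m\operatorname{Re}F-m^2$ and $d\nu_\alpha\ge ds/s$. □

**Lemma 4.2.** *Let $N,\ell\ge1$, and let $u\in\mathcal X$ vanish for $|x|>\ell$. Then*

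$$Q_\alpha(u)\le Q^N_\alpha(u)+L\,M(u)^2+2\pi\|f\|_{L^2}^2+C\ell J_0(u)N^{-1/2}.$$

*Proof.* By (4.1) and (2.1), we have $|F_u(k,s)|\le|\hat f(k)|+\sqrt{\ell J_0(u)/s}$ and $|\hat f|\le M(u)\le\sqrt{J_0(u)}$. For $s\ge1$, we also have $d\nu_\alpha\le(1+1/s)\,ds/s$. Hence

$$Q_\alpha(u)-Q_\alpha^N(u)\le\int_1^\infty|\hat f(\sqrt{\alpha s})|^2\frac{ds}s+C\ell J_0(u)N^{-1/2}.$$

The integral over $(1,1/\alpha)$ is at most $LM(u)^2$. The remaining part equals $2\int_1^\infty|\hat f(k)|^2dk/k$, which is at most $2\pi\|f\|^2_{L^2}$ by Plancherel's theorem. □

In particular, uniformly in $t\in[0,1]$,

$$J(U_t)\le J_0(U_t)+\beta M(U_t)^2+C\varepsilon.\tag{4.3}$$

4.2. **The disc tangent to the free surface.** The logarithmic term vanishes for $S_0$. The next term determines the constant $\kappa$.

**Lemma 4.3.** *We have*

$$W_0:=W(S_0)=\frac{4(165\pi-512)}{45}.$$

*The function $h\mapsto W(S_h)$ is continuous and decreasing on $[0,\infty)$. If $\alpha_n\to0$, $\beta_n\to\infty$ and $K_n\to K<\infty$, then*

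$$\limsup_n\beta_n\big(J_n(U_{t(\beta_n)})-16\pi\big)\le KW_0-128\pi.\tag{4.4}$$

*Proof.* We integrate first in $s$, then in $x$ and $x'$, and we put $z=R_1(1+y)$, $z'=R_1(1+y')$. This gives

$$W_0=\iint_{\mathbb H\times\mathbb H}\frac{S_0(x,z)S_0(x',z')}{(z+z')^2}=\frac{32}{9\pi}\int_{-1}^1\!\int_{-1}^1\frac{(1-y^2)^{3/2}(1-y'^2)^{3/2}}{(2+y+y')^2}\,dy'dy.$$

For $p\ge1$,

$$\int_{-1}^1\frac{(1-y'^2)^{3/2}}{(p+y')^2}dy'=\frac{3\pi}2\Big(2p^2-1-2p\sqrt{p^2-1}\Big).$$

Take $p=2+y$. We have $\int_{-1}^1(1-y^2)^{3/2}(2p^2-1)\,dy=11\pi/4$. With $y=2q-1$, we also have

$$\int_{-1}^1(1-y^2)^{3/2}\,2p\sqrt{p^2-1}\,dy=64\int_0^1(q^2+q^3-2q^4)\sqrt{1-q^2}\,dq=\frac{128}{15}.$$

Thus $W_0=\frac{16}3\big(\frac{11\pi}4-\frac{128}{15}\big)$, as claimed. The second assertion follows from $F_{S_h}(0,s)=e^{-sh}F_{S_0}(0,s)$.

Finally, let $t_n=t(\beta_n)$, so that $t_n\to1$ and $U_{t_n}\to S_0$. By (3.8), Lemma 4.2 and (4.2),

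$$\beta_n\big(J_n(U_{t_n})-16\pi\big)\le-\tfrac14p_{t_n}^2+K_n\big(W^N(S_0)+o(1)+CN^{-1/2}\big).$$

We let $n\to\infty$, and then $N\to\infty$. □

4.3. **Restoring the constraints.** Without a box, a minimizing sequence may lose area and volume at infinity. If it loses little energy, a vertical stretching of its weak limit makes up for this.

**Lemma 4.4.** *Fix $\alpha$ and $C_F$ with $\varepsilon\le1/4$. Let $u_j\in C^+$ converge weakly in $H^1$ to $u\ne0$, with $\limsup_jJ_0(u_j-u)\le\pi/2$. Put $a=|\Omega_u|$ and $V=\int u$. Then*

$$v(x,z)=\frac aV\,u(x,az)$$

*belongs to $C^+$, and $J(v)\le\liminf_jJ(u_j)$.*

*Proof.* After extracting a subsequence, we may assume that $u_j\to u$ a.e. Then $u\in\mathcal X$, and so $v\in C^+$.

For $\varphi\in C_c^\infty(1,\infty)$, the function $\int\varphi(\lambda)e^{-i\lambda\alpha x-\lambda^2\alpha|z|}d\lambda$ belongs to $L^2(\mathbb R^2)$, by Plancherel's theorem. Hence $T_{u_j}\to T_u$ as distributions on $(1,\infty)$, and $J(u)\le\liminf_jJ(u_j)$. It remains to show that $J(v)\le J(u)$.

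Let $b=1-a$ and $\delta>0$, and put $w_j=(u_j-u-\delta)_+$. We have $\Omega_{w_j}\subset\Omega_{u_j}$, $|\Omega_{w_j}\cap\Omega_u|\to0$ and $|\Omega_{u_j}\cap\Omega_u|\to a$. Thus $\limsup_j|\Omega_{w_j}|\le b$. Moreover, $\int w_j\ge1-V-\delta$. We apply (2.2) to $w_j$, then let $j\to\infty$ and $\delta\to0$. This yields

$$V\ge1-b/4.\tag{4.5}$$

Let $\tilde u(x,z)=u(x,az)$. Then $J_0(\tilde u)\le J_0(u)/a$ and $F_{\tilde u}(k,s)=F_u(k,s/a)$. By (4.1),

$$|F_{\tilde u}(k,s)-F_u(k,s)|\le\frac ba\int_{\mathbb H}|u_z|\,sz\,e^{-sz}.$$

Splitting the integral at $s=2\alpha$, we find, for every $z>0$,

$$\int_\alpha^\infty(sz)^2e^{-2sz}d\nu_\alpha\le2e^{-2}+\frac{\sqrt2}4<1.$$

Minkowski's inequality and (2.1) now give

$$Q_\alpha(\tilde u)^{1/2}\le Q_\alpha(u)^{1/2}+\frac b{2\sqrt a}J_0(u)^{1/2}.$$

Since $\varepsilon\le1/4$, we obtain $J(\tilde u)^{1/2}\le a^{-1/2}(1+b/4)J(u)^{1/2}$. Therefore

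$$J(v)^{1/2}\le\frac{\sqrt a\,(1+b/4)}{V}\,J(u)^{1/2}.$$

By (4.5), $\sqrt a\,(1+b/4)\le(1-b/2)(1+b/4)\le1-b/4\le V$. □

## 5. Behaviour for large speeds

5.1. **Compactness.** We use the concentration-compactness method [9] in the form of [6, Proposition 3.1]. A bounded sequence $(u_n)$ in $H^1(\mathbb R^2)$ has a subsequence for which there are profiles $w^j\in H^1$ and points $\xi_n^j=(x_n^j,z_n^j)$ such that $|\xi_n^j-\xi_n^k|\to\infty$ for $j\ne k$, $u_n(\cdot+\xi_n^j)\rightharpoonup w^j$, and

$$\lim_{k\to\infty}\limsup_n\Big\|u_n-\sum_{j\le k}w^j(\cdot-\xi^j_n)\Big\|_{L^4}=0.\tag{5.1}$$

**Proposition 5.1.** *Let $\alpha_n\to0$ and $\beta_n\to\beta\in[0,\infty]$. Let $u_n\in C^+$ satisfy $\limsup_nJ_n(u_n)\le E(\beta)$. Then $J_n(u_n)\to E(\beta)$. Moreover, up to a subsequence and horizontal translations:*

(i) *if $\beta<\infty$, then $u_n\to U_{t(\beta)}$ in $H^1$;*

(ii) *if $\beta=\infty$, then $\|u_n-S_{h_n}\|_{H^1}\to0$ for some $h_n\to h\in[0,\infty]$.*

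*Proof.* Write $E=E(\beta)\le16\pi$. The profiles of $(u_n)$ are nonnegative. Let $a_j=|\Omega_{w^j}|$, $v_j=\int w^j$ and $e_j=J_0(w^j)$. Lower semicontinuity on disjoint large discs gives

$$\sum a_j\le1,\qquad\sum e_j\le\liminf_nJ_0(u_n).$$

By (5.1) and Hölder's inequality on $\Omega_{u_n}$, we also have $\sum v_j\ge1$. We label the profiles so that $a=a_1$ is the largest of the $a_j$. Then $a_j\le1/2$ for $j\ge2$. Up to a subsequence, there are two cases.

*Case 1: $|z^1_n|\to\infty$.* Since $u_n$ is even in $z$, we have $a\le1/2$. By (2.2) and the Cauchy–Schwarz inequality,

$$1\le\Big(\sum v_j\Big)^2\le\frac1{8\pi}\sum a_j^2\sum e_j\le\frac{aE}{8\pi}\le1.$$

Equality holds throughout. Thus $E=16\pi$, so $\beta=\infty$. Furthermore, $a=1/2$, $e_1=8\pi$, and $w^1$ is extremal in (2.2). It follows that $w^1$ is a translate of $4\pi(R_1^2-x^2-z^2)_+$.

After horizontal translations, there are therefore $h_n\to\infty$ such that $\int\nabla u_n\cdot\nabla S_{h_n}\to16\pi$. Since $\limsup_n J_0(u_n)\le16\pi$, we get $J_0(u_n-S_{h_n})\to0$ and $J_n(u_n)\to16\pi$.

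*Case 2: $z_n^1$ converges.* After horizontal translations, we may take $\xi^1_n=0$, so that $w^1\in\mathcal X$. By compactness of the trace, $m_\ell(u_n)\to m_\ell(w^1)$ for each $\ell$. Lemma 4.1, with $\ell$ arbitrarily large, gives

$$\liminf_n\frac{Q_{\alpha_n}(u_n)}{L_n}\ge M(w^1)^2.\tag{5.2}$$

Setting $\bar e_1=e_1+\beta M(w^1)^2$, we deduce

$$\bar e_1+\sum_{j\ge2}e_j\le\liminf_nJ_n(u_n)\le E.$$

The function $(a/v_1)\,w^1(\sqrt a\,\cdot)$ belongs to $C^+$. By Corollary 3.2,

$$Ev_1^2\le a^2e_1+a\beta M(w^1)^2\le a\bar e_1,$$

and the last inequality is strict unless $a=1$. For $j\ge2$, inequality (2.2) and $a_j\le1/2$ give $Ev_j^2\le a_je_j$. Hence

$$\sqrt E\le\sqrt E\sum v_j\le\sqrt{a\bar e_1}+\sum_{j\ge2}\sqrt{a_je_j}\le\sqrt E.$$

It follows that $a=1$, $v_1=1$ and $\bar e_1=E=\lim_nJ_n(u_n)$. So $w^1$ is one of the minimizers in Corollary 3.2. By (5.2), $\limsup_nJ_0(u_n)\le E-\beta M(w^1)^2=J_0(w^1)$, and the convergence is strong.

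Since the argument applies to every subsequence, the whole sequence $J_n(u_n)$ tends to $E$. □

5.2. **The exact range of validity of the half disc.**

**Theorem 5.2.** *Let $\alpha_n\to0$, and let $C_{F,n}>0$ be arbitrary. Let $u_n$ be either solutions of $(\mathcal P_D^+)$ for a fixed box $D\supset(-1,1)^2$, or elements of $C^+$ with $J_n(u_n)-\inf_{C^+}J_n\to0$.*

(i) *If $\beta_n\to\beta<\infty$, then $\operatorname{dist}(u_n,U_{t(\beta)})\to0$ and $J_n(u_n)\to E(\beta)$.*

(ii) *We have $\operatorname{dist}(u_n,U_0)\to0$ if and only if*

$$\frac{\alpha_n^2\log(1/\alpha_n)}{C_{F,n}}\to0.\tag{5.3}$$

(iii) *If (5.3) holds, the infimum in either problem is $8\pi+\big(\frac{64}{9\pi}+o(1)\big)\beta_n$.*

*Proof.* All the caps $U_t$ are admissible in both problems. If $\beta_n\to\beta<\infty$, then $\varepsilon_n\to0$, and (4.3) gives $\limsup_n J_n(u_n)\le E(\beta)$. Proposition 5.1 proves (i).

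Condition (5.3) means that $\beta_n\to0$, so it is sufficient in (ii). If it fails, a subsequence of $(\beta_n)$ tends to some $\beta\in(0,\infty]$. If $\beta<\infty$, the limit given by (i) is not a translate of $U_0$. If $\beta=\infty$, then (4.3) with $t=1$ gives $J_n(u_n)\le C+C\varepsilon_n=o(\beta_n)$. On the other hand, $\operatorname{dist}(u_n,U_0)\to0$ and Lemma 4.1 would imply

$$J_n(u_n)\ge8\pi+\big(M(U_0)^2-o(1)\big)\beta_n.\tag{5.4}$$

This is a contradiction, and (ii) is proved.

For (iii), we note that $M(U_0)^2=64/(9\pi)$. The upper bound is (4.3) with $t=0$. The lower bound is (5.4), applied to hulls whose energy is within $o(\beta_n)$ of the infimum. □

**Remark 5.3.** In (i) the domains also converge in measure, because the limit has a support of area one. For an arbitrary box $D$, Lemma 4.2 shows that $J_{wave}(u)=O(\beta)$ for each admissible $u$. The proof of [4, Theorem 4.5] therefore works with (5.3) in place of $\alpha/C_F\to0$. By (ii), no weaker assumption suffices for all boxes.

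## 6. The sinking threshold

6.1. **A second order lower bound.** When $\beta\to\infty$, all submerged discs have the same limit energy. At the next order, piercing the surface saves $128\pi/\beta$, while staying next to it costs $\varepsilon W_0=KW_0/\beta$. We accordingly set $K^\star=128\pi/W_0$. Since $\kappa^2=W_0/\pi^3$, definition (1.1) gives

$$K/K^\star=\big(C_F^\star(Fr)/C_F\big)^2.\tag{6.1}$$

**Lemma 6.1.** *Let $\alpha_n\to0$, $\beta_n\to\infty$ and $K_n\to K\in[0,\infty]$. Let $u_n\in C^+$ satisfy $\|u_n-S_{h_n}\|_{H^1}\to0$, where $h_n\to h\in[0,\infty]$. Put $\Delta_n=\beta_n(J_n(u_n)-16\pi)$.*

(i) *If $h=0$, then*

$$\liminf_n\Big[\Delta_n-\big(\beta_nm_1(u_n)-8\sqrt{2\pi}\big)^2\Big]\ge KW_0-128\pi.$$

(ii) *If $h>0$, then $\Delta_n>0$ for $n$ large. If moreover $h<\infty$, then $\liminf_n\Delta_n\ge KW(S_h)$.*

*Proof.* Let $h=0$ and $y_n=\beta_nm_1(u_n)$. Note that $m_1(u_n)\to0$. For fixed $N$, Lemma 3.3(i), Lemma 4.1 with $\ell=1$, and (4.2) give

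$$\Delta_n\ge-p_1y_n+y_n^2+K_n\big(W^N(S_0)+o(1)\big).$$

We complete the square, let $n\to\infty$, and then let $N\to\infty$. This proves (i).

If $h>0$, Lemma 3.3(ii) and (2.3) show that $\Delta_n>0$ for large $n$. They also give $\Delta_n\ge K_nQ^N_{\alpha_n}(u_n)$, and we conclude with (4.2). □

6.2. **Existence of floating hulls.** Given $K<\infty$, we define a relatively open subset $\mathcal O$ of $C^+$, invariant under horizontal translations. If $K<K^\star$, we take $\mathcal O=C^+$. If $K\ge K^\star$, Lemma 4.3 provides $h_0>0$ such that

$$KW(S_{h_0})>KW_0-128\pi,\tag{6.2}$$

and we take

$$\mathcal O=\Big\{u\in C^+:\int u\,e^{-|z|}>\int S_{h_0}e^{-|z|}\Big\}.$$

**Proposition 6.2.** *Let $\alpha_n\to0$, $\beta_n\to\beta\in[0,\infty]$ and $K_n\to K<\infty$. For $n$ large, $J_n$ attains its infimum on $\mathcal O$. Any minimizers $v_n$ pierce the surface for $n$ large, and $\operatorname{dist}(v_n,U_{t(\beta)})\to0$. If $\beta=\infty$, then*

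$$\beta_n\big(J_n(v_n)-16\pi\big)\to KW_0-128\pi.\tag{6.3}$$

*Proof.* We have $\varepsilon_n=(K_n/L_n)^{1/2}\to0$, and $K=0$ if $\beta<\infty$. Write $U=U_{t(\beta)}$. For large $n$, the cap $U_{t(\beta_n)}$ lies in $\mathcal O$, so the set

$$\Sigma_n=\{u\in\mathcal O:\ J_n(u)\le J_n(U_{t(\beta_n)})\}$$

is nonempty. We claim that

$$\sup_{u\in\Sigma_n}\operatorname{dist}(u,U)\to0.\tag{6.4}$$

Let $u_n\in\Sigma_n$. By (4.3), Proposition 5.1 applies to every subsequence of $(u_n)$. This proves the claim if $\beta<\infty$. If $\beta=\infty$, we must exclude $h>0$ in Proposition 5.1(ii).

- For $K<K^\star$, estimate (4.4) gives $J_n(u_n)<16\pi$ for large $n$. Lemma 6.1(ii) then excludes $h>0$.
- For $K\ge K^\star$, the definition of $\mathcal O$ gives $h\le h_0$. If $h>0$, Lemma 6.1(ii) and (6.2) contradict (4.4).

This proves (6.4).

Now fix a large $n$, and take a minimizing sequence for $J_n$ in $\Sigma_n$. By (6.4), after horizontal translations it lies in an $H^1$ ball centred at $U$ whose radius tends to $0$ as $n\to\infty$. A subsequence converges weakly to a function $\bar u_n$ in that ball. Lemma 4.4 applies and yields $v_n\in C^+$ with $J_n(v_n)\le\inf_{\mathcal O}J_n$.

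As $n\to\infty$, we have $\bar u_n\to U$ in $H^1$, so $|\Omega_{\bar u_n}|\to1$ and $\int\bar u_n\to1$. The formula in Lemma 4.4 then shows that $v_n\to U$ in $L^1$. Thus $v_n\in\mathcal O$ for large $n$, and the infimum is attained.

Every minimizer lies in $\Sigma_n$, so (6.4) gives the convergence. If $\beta<\infty$, the minimizers pierce the surface because $m_1(U)>0$. If $\beta=\infty$, we combine (4.4) with Lemma 6.1(i). This gives (6.3), and also $\beta_nm_1(v_n)\to8\sqrt{2\pi}$ after translation, so that $M(v_n)>0$. □

6.3. **Sinking and local minimizers.** Recall that $C_F^\star(Fr)$ is defined by (1.1).

**Theorem 6.3.** *For every $\delta\in(0,1)$, there is $Fr_\delta$ such that the following holds for $Fr\ge Fr_\delta$.*

(i) *If $0<C_F\le(1-\delta)C_F^\star(Fr)$, then*

$$J(u)>16\pi=\inf_{C^+}J\quad\text{for every }u\in C^+.$$

*Problem $(\mathcal P^+)$ has no solution, and the discs $S_h$ form a minimizing family as $h\to\infty$.*

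(ii) *If $C_F\ge(1+\delta)C_F^\star(Fr)$, then $(\mathcal P^+)$ has a solution and its minimum is less than $16\pi$. Every solution $u$ pierces the surface and satisfies $\operatorname{dist}(u,U_{t(\beta)})\le\delta$.*

*Proof.* Suppose that (i) fails for arbitrarily large $Fr$. By (2.3) and (6.1), there are parameters with $\alpha_n\to0$ and $K_n\to K\in(K^\star,\infty]$, and hulls $u_n\in C^+$ with $J_n(u_n)\le16\pi$. We have $\beta_n=(K_nL_n)^{1/2}\to\infty$, so Proposition 5.1(ii) applies. Since $KW_0>128\pi$, both cases of Lemma 6.1 give $J_n(u_n)>16\pi$ for large $n$ along a subsequence. This is a contradiction.

Suppose that (ii) fails along a sequence with $\alpha_n\to0$. We may assume that $K_n\to K<K^\star$ and $\beta_n\to\beta\in[0,\infty]$. Proposition 6.2 applies with $\mathcal O=C^+$. For large $n$, the minimum is less than $16\pi$, by (4.3) and Corollary 3.2 if $\beta<\infty$, and by (6.3) if $\beta=\infty$. Since $U_{t(\beta_n)}\to U_{t(\beta)}$ in $H^1$, all the assertions of (ii) hold for large $n$. This is again a contradiction. □

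**Theorem 6.4.** *For every $\delta\in(0,1/2)$, there is $Fr'_\delta$ with the following property. If $Fr\ge Fr_\delta'$ and*

$$\delta\,C_F^\star(Fr)\le C_F\le(1-\delta)\,C_F^\star(Fr),$$

*then $J$ has a local minimizer $u$ on $C^+$, for the $H^1$ topology, which pierces the surface and is not a global minimizer. It satisfies $\operatorname{dist}(u,S_0)\le\delta$ and*

$$\Big|\beta\big(J(u)-16\pi\big)-128\pi\big((C_F^\star/C_F)^2-1\big)\Big|\le\delta.$$

*Proof.* Otherwise the statement fails along a sequence with $\alpha_n\to0$ and $K_n\to K\in(K^\star,\infty)$. Then $\beta_n\to\infty$. Proposition 6.2 provides minimizers on the relatively open set $\mathcal O$, and these are local minimizers on $C^+$. They are not global, by Theorem 6.3(i). The other properties follow from Proposition 6.2 and (6.1), which gives a contradiction. □

For a constant drag coefficient, inverting (1.1) in Theorem 6.3 locates the upper end of the sinking range.

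**Corollary 6.5.** *As $C_F\to0$, the supremum of the Froude numbers for which $(\mathcal P^+)$ has no solution is*

$$(1+o(1))\Big(\frac\kappa2\Big)^{1/4}C_F^{-1/4}\Big(\log\frac1{C_F}\Big)^{1/8}.$$

6.4. **Comparison with the simulations.** For a small constant $C_F$ and decreasing $Fr$, the results above give in turn a half disc, deeper and deeper caps, and then sinking together with a floating local minimizer. This is the order of events reported in [4, Section 6].

The computations of [4] for $C_F=0.01$ and $Fr=4.90$, $3.15$, $2.45$ correspond to $\beta\approx1.4$, $5.9$, $12.7$, none of which is small. The equation $C_F^\star(Fr)=C_F$ gives $Fr\approx1.8$ for $C_F=0.01$ and $Fr\approx3.5$ for $C_F=0.001$. Sinking was observed there up to about $2.1$ and $3$, respectively.

This comparison is only indicative. The large parameter in our expansions is $\log Fr$, and the proofs give no explicit value for $Fr_\delta$. Our results do not concern the bulbous bows computed for $Fr<1$.
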